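# Robust Sparse PCA with Many Spikes: Tight Lower Bounds under Huber Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a sparse principal subspace of a Gaussian when an $\epsilon$-fraction of the samples are outliers. The covariance is $I+\rho\Pi$, where $\Pi$ is a rank-$r$ projector with $k$-sparse columns. For $r=1$ and $\rho\gtrsim\epsilon\log(1/\epsilon)$, Diakonikolas, Kane, Karmalkar, Pensia and Pittas achieved the optimal error $O(\epsilon/\rho)$ efficiently from $\tilde O(k^2/\epsilon^2)$ samples. We determine how far this result extends by proving a Statistical Query lower bound in terms of all the parameters, together with a polynomial-time algorithm that matches it. The resulting sample complexity is discontinuous at $\rho=\epsilon$. For a large constant rank, recovering 99% of the subspace takes about $k^2/\epsilon^2$ samples at $\rho=1.01\epsilon$ and about $k^4/\epsilon^2$ at $\rho=0.99\epsilon$. An inefficient estimator needs only $\tilde O(k/\epsilon^2)$ in both cases.

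## 1 Introduction

Algorithmic robust statistics asks which statistical guarantees survive when the data contain outliers and the estimator must run in polynomial time. We work in the classical model of [Hub64].

**Definition 1.1 (Huber Contamination).** An $\epsilon$-corrupted sample from a distribution $G$ consists of independent draws from $(1-\epsilon)G+\epsilon B$, where $B$ is unknown and arbitrary.

For sparse PCA with covariance $I+\rho vv^\top$, [DKKPP24] gave an efficient estimator with the optimal error $O(\epsilon/\rho)$. It uses $\tilde O(k^2/\epsilon^2)$ samples and requires $\epsilon\log(1/\epsilon)\lesssim\rho<1$. Widening this range was left open. Since the factor $k^2$ appears even for clean data [BR13], one might expect outliers to have no effect on the exponent of $k$. We test this expectation on the version of the problem with several spikes.

**Definition 1.2 (Robust Sparse PCA of Rank $r$).** Let $\mathcal P_{k,r}$ be the set of rank-$r$ orthogonal projectors on $\mathbb R^d$ with at most $k$ nonzero entries per column. We are given $\epsilon,\rho,k,r$ and an $\epsilon$-corrupted sample from $\mathcal N(0,I+\rho\Pi)$, with $\Pi\in\mathcal P_{k,r}$ unknown. An estimate $\widehat\Pi$ has *accuracy $\delta$* if $\|\widehat\Pi-\Pi\|_F\le\delta\sqrt r$.

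The case $r=1$ is the problem of [DKKPP24]. For larger $r$, the basic example is a sum of $r$ spikes with disjoint $k$-sparse supports.

With one spike, error $\epsilon/\rho$ is vacuous once $\rho\lesssim\epsilon$. With $r$ spikes, the optimal error is still $\Theta(\epsilon/\rho)$, but $\|\Pi\|_F=\sqrt r$. The subspace therefore remains identifiable down to $\rho\approx\epsilon/\sqrt r$.

**Question 1.3.** For which $\rho$ and $r$ is a sample size quadratic in $k$ enough for efficient estimation? What sample size is needed otherwise?

### 1.1 Our Results

The answer involves two quantities from the problem without outliers. The first is the cost of detecting a spike, and the second is the cost of refining it:
$$N_1=\frac{k^2}{\rho^2},\qquad N_2=\frac{k}{\rho^2\delta^2}.$$
Set
$$n_{\rm strong}=N_1+N_2+\epsilon^2N_2^2,\qquad n_{\rm weak}=n_{\rm strong}+\epsilon^2N_1^2 .$$

Our main result is a lower bound in the Statistical Query (SQ) model, where tolerance $1/\sqrt n$ plays the role of $n$ samples.

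**Theorem 1.4 (Lower Bound).** For every $\gamma\in(0,1/2]$ there is a constant $C$ such that the following holds. Let $\epsilon<1/2$, $\rho\le1-\gamma$, $\delta\le1/2$, $k\ge2$ and $d\ge C(kr)^4$. Put $n_*=n_{\rm weak}$ if $\rho\le(1-\gamma)\epsilon$, and $n_*=n_{\rm strong}$ otherwise. Let $\ell\ge1$ be an integer and $1\le n\le n_*/(C\ell^4)$. Then any SQ algorithm with tolerance $1/\sqrt n$ that reaches accuracy $\delta$ with probability $2/3$ makes at least $d^{\ell/4}/(9\sqrt n)$ queries.

In particular, if $n_*\le\mathrm{poly}(d)$ and $n=o(n_*)$, the number of queries is superpolynomial. The bound is tight in all of $k,r,\rho,\epsilon,\delta$, up to logarithmic factors.

**Theorem 1.5 (Matching Algorithm).** For every $\gamma\in(0,1/2]$ there is a constant $C$ such that the following holds. Let $\epsilon\le1/C$, $\rho\le1$ and $C\epsilon/(\rho\sqrt r)\le\delta\le1$. There is an algorithm that reaches accuracy $\delta$ with probability $0.9$ in time $\mathrm{poly}(nd)$. It uses $n=\tilde O(n_{\rm strong})$ samples if $\rho\ge(1+\gamma)\epsilon$, and $n=\tilde O(n_{\rm weak})$ samples otherwise.

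The restriction on $\delta$ is necessary, and the transition at $\rho=\epsilon$ is purely computational.

**Proposition 1.6.** There is an absolute constant $C$ such that the following holds for $\epsilon\le1/C$, $\rho\le1$, $\delta\le1/2$, $k\ge2$ and $d\ge2r$. If $\delta\ge C\epsilon/(\rho\sqrt r)$, an inefficient estimator reaches accuracy $\delta$ with probability $0.9$ from $\tilde O(N_2)$ samples. If $\delta\le\epsilon/(3\rho\sqrt r)$, no number of samples suffices.

For $\rho\sqrt r\gg\epsilon$, these results give the following sample sizes, up to logarithmic factors.

| Goal | Sufficient with unlimited time | Efficient, $\rho\ge(1+\gamma)\epsilon$ | Efficient, $\rho\le(1-\gamma)\epsilon$ |
|---|---|---|---|
| Constant accuracy $\delta$ | $k/\rho^2$ | $k^2/\rho^2$ | $\epsilon^2k^4/\rho^4$ |
| Optimal error $O(\epsilon/\rho)$ | $kr/\epsilon^2$ | $k^2r^2/\epsilon^2$ | $k^2r^2/\epsilon^2+\epsilon^2k^4/\rho^4$ |

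Thus the PCA theorem of [DKKPP24] holds for every $\rho\le1$, and its sample size is optimal jointly in $k$ and $\epsilon$. It extends to rank $r$ at the cost of a factor $r^2$ when $\rho$ is above $\epsilon$. Below that threshold, the exponent of $k$ must double.

### 1.2 Our Techniques

**The lower bound.** We hide a signal on random coordinates. Its SQ complexity is governed by the likelihood ratio on a few of those coordinates. If this ratio is $1+O(\omega)$ in $L^2$, the clean problem costs $N=\omega^{-2}$ samples. We let the outliers carry the same perturbation multiplied by $-(1-\epsilon)/\epsilon$. The first-order terms cancel and a term of size $\omega^2/\epsilon$ remains, so the cost becomes $\epsilon^2N^2$.

Hiding a small part of each spike gives $\epsilon^2N_2^2$, and hiding entire spikes gives $\epsilon^2N_1^2$. The second construction gives the outliers variance about $1-\rho/\epsilon$ along each spike, so it exists only for $\rho$ up to about $\epsilon$.

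**The algorithm.** Above the threshold, outliers cannot remove all the excess variance along a spike. Second moments then reveal a subspace $W$ that is weakly correlated with $\Pi$. To improve the correlation we estimate $\Pi W$ robustly. This uses fourth moments, but each test matrix now has only one unknown sparse factor, so the cost is quadratic in $k$. Alternating the two steps reduces the error geometrically.

Both steps must avoid losing a factor $\log(1/\epsilon)$ in the error. We apply the same smooth weight to the data and to a simulated Gaussian sample, and subtract the two weighted averages. The weight may remove a small constant fraction of the inlier mass, because most of the resulting bias cancels.

### 1.3 Related Work

**Sparse PCA.** Minimax rates for sparse subspaces were obtained in [CMW13, VL13], and evidence for the barrier $N_1$ goes back to [BR13]. Under contamination, [CGR18] gave an inefficient estimator for bounded rank. Efficient rank-one estimators appear in [BDLS17, DKKPS19, DKKPP24]. The recent work [IP26] concerns faster running times. We know of no earlier tight computational bound for the robust problem of growing rank.

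**Lower Bounds in Robust Statistics.** We use the correlation method of [FGRVX17], together with the idea from [DKS17] of cancelling low moments along a hidden sparse direction. The term $\epsilon^2N_2^2$ is the analogue of the bound for robust sparse means in [BB20]. The closest $k^4$ bound is that of [DKKPP22], for mean estimation with unknown covariance. In our problem the covariance has no nuisance parameter, and the exponent changes with the spike strength.

**Algorithmic Ideas.** Refining a rough subspace by estimating a cross-covariance follows [CMW13] and the reduction in [DKKPP24]. Growing a subspace in rounds is used for multi-index models in [DIKZ25]. Our reweighting draws on comparisons with simulated data [GLYZ19] and on the use of stationary points in robust estimation [CDGS20]. For dense covariances, [DKKLMS18] obtained error $O(\epsilon)$ in time quasi-polynomial in $1/\epsilon$.

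## 2 Preliminaries

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $e_1,\dots,e_d$ is the standard basis. All projectors are orthogonal. The symbol $\mathbb E_\Sigma$ denotes expectation under $\mathcal N(0,\Sigma)$, and $\tilde O$ hides factors polylogarithmic in all parameters. We work with real arithmetic and treat convex programs as solved exactly.

An *SQ algorithm with tolerance $1/\sqrt n$* adaptively chooses functions $f:\mathbb R^d\to[-1,1]$. For each one it receives an arbitrary number within $1/\sqrt n$ of the mean of $f$ under the corrupted distribution.

We use two standard inequalities. By Gaussian hypercontractivity, if $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq2I$, then $\|\langle A,xx^\top-\Sigma\rangle\|_{L^p}=O(p\|A\|_F)$ for all $p\ge1$. By Mirsky's inequality, singular values satisfy $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.

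**Fact 2.1.** Let $I\preceq\Sigma,\Sigma_0\preceq2I$ and $\|\Sigma-\Sigma_0\|_F\le\tau$. The two centered Gaussians are within total variation distance $\tau$, and every $f$ satisfies
$$|\mathbb E_\Sigma f-\mathbb E_{\Sigma_0}f|\le\frac{3\tau}{1+\tau}\Big(\sqrt{\mathbb E_\Sigma f^2}+\sqrt{\mathbb E_{\Sigma_0}f^2}\Big).$$

*Proof.* Let $g,g_0$ be the densities, and let $1+\lambda_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. Then $\lambda_i\in[-1/2,1]$, $\sum_i\lambda_i^2\le\tau^2$, and
$$\int\sqrt{gg_0}=\prod_i\Big(1-\frac{\lambda_i^2}{(2+\lambda_i)^2}\Big)^{1/4}\ge1-\frac{\tau^2}2.\tag{1}$$
Hence $\|\sqrt g-\sqrt{g_0}\|_2\le\min(\tau,\sqrt2)\le3\tau/(1+\tau)$. Both claims follow from Cauchy–Schwarz applied to $g-g_0=(\sqrt g-\sqrt{g_0})(\sqrt g+\sqrt{g_0})$. ∎

## 3 Statistical Query Lower Bound

Section 3.1 defines the hard instances, Section 3.2 bounds their marginals, and Section 3.3 proves Theorem 1.4. Implicit constants in this section are absolute.

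### 3.1 The Hard Instances

Let $k'=k-1$. Let $S=(S_1,\dots,S_r)$ be uniformly random disjoint $k'$-subsets of $\{r+1,\dots,d\}$. For $\theta\in(0,1]$, define
$$u_j=\mathbf 1_{S_j}/\sqrt{k'},\qquad v_j=\sqrt{1-\theta^2}\,e_j+\theta u_j,\qquad\Pi_S=\sum_{j\le r}v_jv_j^\top\in\mathcal P_{k,r}.$$

Put $\sigma^2=1+\rho(1-\theta^2)$. The reference distribution $D_0$ has independent centered Gaussian coordinates, of variance $\sigma^2$ on $[r]$ and variance $1$ elsewhere. Norms, inner products and likelihood ratios of functions in this section are taken with respect to $D_0$.

Write $y_j=x_j/\sigma$ for $j\le r$. For a function $\phi$ and $|\alpha|<1$, obtain $D_S(\phi,\alpha)$ from $D_0$ by replacing the coordinates $u_j^\top x$ with conditionally independent draws from $\mathcal N(\phi(y_j),1+\alpha)$. By Gaussian conditioning, the inlier distribution is
$$G_S:=\mathcal N(0,I+\rho\Pi_S)=D_S(y\mapsto\beta y,\ \alpha),\qquad\beta=\frac{\rho\theta\sqrt{1-\theta^2}}\sigma,\quad\alpha=\frac{\rho\theta^2}{\sigma^2}.$$

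We use two choices, $(\theta,N)=(1,N_1)$ and $(\theta,N)=(2\delta,N_2)$. Since $k'\ge k/2$, both satisfy
$$\beta^2/k'+\alpha^2/k'^2\le16/N.\tag{2}$$

When $\alpha\le(1-\gamma)\epsilon$, we also define outliers. With $\kappa=(1-\epsilon)/\epsilon$, let
$$B_S=D_S\Big(y\mapsto-\kappa\beta y\,\mathbf 1\{|\kappa\beta y|\le\sqrt{k'}\},\ -\kappa\alpha\Big).$$
The truncation keeps the likelihood ratio square-integrable. The *clean family* is $\{G_S\}$, and the *corrupted family* is $\{(1-\epsilon)G_S+\epsilon B_S\}$. Both consist of valid inputs for Definition 1.2.

### 3.2 Marginals on Few Coordinates

Fix $J\subseteq\{r+1,\dots,d\}$. For each $j$ such that $S_j$ meets $J$, let
$$\lambda_j=\frac{|S_j\cap J|}{k'},\qquad\xi_j=\frac1{\sqrt{|S_j\cap J|}}\sum_{i\in S_j\cap J}x_i .$$
Sums and products below range over these $j$.

Let $L$ be the likelihood ratio of the marginal of $D_S(\phi,\alpha)$ on $[r]\cup J$. Given $y$, this marginal differs from that of $D_0$ only in that $\xi_j\sim\mathcal N(\sqrt{\lambda_j}\phi(y_j),1+\lambda_j\alpha)$. A Gaussian integral gives
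$$\|L\|^2=\prod_j(1-\lambda_j^2\alpha^2)^{-1/2}\ \mathbb E_{y\sim\mathcal N(0,1)}\exp\Big(\frac{\lambda_j\phi(y)^2}{1-\lambda_j\alpha}\Big).\tag{3}$$

**Lemma 3.1 (Linearization).** Suppose that $|\phi(y)|\le M|y|$ and $|J|^2(M^2/k'+\alpha^2/k'^2)\le\omega^2\le1/64$. Let
$$H=\sum_j\Big(\sqrt{\lambda_j}\,\phi(y_j)\xi_j+\tfrac12\lambda_j\alpha(\xi_j^2-1)\Big).$$
Then $\|H\|\le\omega$ and $\|L-1-H\|=O(\omega^2)$.

*Proof.* Put $\omega_j^2=\lambda_jM^2+\lambda_j^2\alpha^2$, so that $\sum_j\omega_j^2\le\omega^2$. Define
$$a=\sum_j\big(\lambda_j\mathbb E\phi^2+\tfrac12\lambda_j^2\alpha^2\big),\qquad b=\sum_j\lambda_j^2\alpha\,\mathbb E\phi^2 .$$
The terms of $H$ are orthogonal and have mean zero, so $\|H\|^2=a\le\omega^2$. The first two conditional moments of $\xi_j$ give $\langle L,H\rangle=a+b/2$.

By Taylor expansion, the $j$th factor of (3) is
$$1+\tfrac12\lambda_j^2\alpha^2+\lambda_j(1+\lambda_j\alpha)\mathbb E\phi^2+O(\omega_j^4).$$
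Therefore $\|L\|^2=1+a+b+O(\omega^4)$, and
$$\|L-1-H\|^2=\|L\|^2-1-2\langle L,H\rangle+\|H\|^2=O(\omega^4).\qquad∎$$

For either family, let $L_S$ be the likelihood ratio of instance $S$, and let $L_S^J$ be that of its marginal on $[r]\cup J$.

**Lemma 3.2.**

(a) In the clean family, if $|J|\le\ell$ and $N\ge1024\ell^2$, then $\|L_S^J-1\|^2=O(\ell^2/N)$.

(b) In the corrupted family, if $|J|\le\ell$ and $\epsilon^2N\ge1024\ell^2$, then $\|L_S^J-1\|^2=O(\ell^4/(\epsilon^2N^2))$.

(c) In both families, $\|L_S^J-1\|^2\le(e/\sqrt\gamma)^{|J|}$ for every $J$.

*Proof.* By (2), Lemma 3.1 applies to $G_S$ with $\omega=4\ell/\sqrt N$. This proves (a).

For (b), the lemma also applies to $B_S$, with $\omega/\epsilon$ in place of $\omega$. The two remainders contribute $O(\omega^2+\epsilon(\omega/\epsilon)^2)=O(\omega^2/\epsilon)$ to $\|L_S^J-1\|$. Since $\epsilon\kappa=1-\epsilon$, the linear terms cancel except for
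$$(1-\epsilon)\sum_j\sqrt{\lambda_j}\,\beta y_j\mathbf 1\{|\kappa\beta y_j|>\sqrt{k'}\}\,\xi_j .$$
The indicator is at most $\kappa^2\beta^2y_j^2/k'$. So this function has squared norm at most $3\ell\kappa^2\beta^4/k'^2=O(\ell/(\epsilon^2N^2))$, which proves (b).

For (c), convexity lets us bound (3) separately for $G_S$ and $B_S$. There are at most $|J|$ factors. For $G_S$, the $j$th factor equals
$$\big((1+\lambda_j\alpha)(1-\lambda_j(\alpha+2\beta^2))\big)^{-1/2}.$$
This is at most $\gamma^{-1/2}$, because $\alpha+2\beta^2\le\rho\theta^2(2-\theta^2)\le1-\gamma$. For $B_S$, the variance parameter lies in $[-(1-\gamma),0]$ and $\phi^2\le k'$. Its $j$th factor is thus at most $\gamma^{-1/2}e^{|S_j\cap J|}$. ∎

### 3.3 Proof of Theorem 1.4

**Choice of family.** We first choose a family for which
$$\|L_S^J-1\|^2\le\frac1{2n}\quad\text{whenever }|J|\le\ell.\tag{4}$$
Let $\bar N=\max(N_1,N_2)$. If $n_*\le4096\ell^2\bar N$, take the clean family with $N=\bar N$. Then $1\le n\le4096N/(C\ell^2)$. For large $C$, Lemma 3.2(a) applies and gives (4).

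Otherwise, one of the terms $\epsilon^2N_i^2$ present in $n_*$ is at least $n_*/4\ge1024\ell^2\bar N$. Take the corrupted family with $N=N_i$. It is well defined in both cases:

- If $i=1$, the presence of this term means that $\alpha=\rho\le(1-\gamma)\epsilon$.
- If $i=2$, then $\epsilon^2N_2^2\ge64N_1$, and hence $\alpha\le4\rho\delta^2\le\epsilon/2$.

Lemma 3.2(b) now gives (4) for large $C$.

**One query.** Draw $S,S'$ independently, and let $J=(\bigcup_jS_j)\cap(\bigcup_jS'_j)$. Under $D_0$, the functions $L_S$ and $L_{S'}$ are independent given the coordinates in $[r]\cup J$. Hence
$$\langle L_S-1,L_{S'}-1\rangle=\langle L_S^J-1,L_{S'}^J-1\rangle .$$
A union bound gives $\Pr[|J|\ge i]\le(2k^2r^2/d)^i$. By Lemma 3.2(c) and $d\ge C(kr)^4$,
$$\mathbb E\Big[\mathbf 1\{|J|>\ell\}\,\big|\langle L_S-1,L_{S'}-1\rangle\big|\Big]\le\sum_{i>\ell}\Big(\frac{2ek^2r^2}{\sqrt\gamma\,d}\Big)^i\le d^{-\ell/2}.\tag{5}$$

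Fix a query $f$. Let $\mathcal E$ be the set of $S$ with $\langle f,L_S-1\rangle>1/\sqrt n$, and let $p=\Pr[S\in\mathcal E]$. Since $\|f\|\le1$, Cauchy–Schwarz, (4) and (5) give
$$\frac{p^2}n\le\big\|\mathbb E_S[\mathbf 1_{\mathcal E}(S)(L_S-1)]\big\|^2\le\frac{p^2}{2n}+d^{-\ell/2}.$$
So $p\le\sqrt{2n}\,d^{-\ell/4}$. The same bound holds for $-f$.

**The whole algorithm.** Let the oracle answer $\mathbb E_{D_0}f$ whenever that answer is valid, and fix the algorithm's random bits. Suppose it makes $q$ queries. Except with probability $2q\sqrt{2n}\,d^{-\ell/4}$ over $S$, it receives only these answers and returns one fixed matrix.

If $J=\emptyset$, then
$$\|\Pi_S-\Pi_{S'}\|_F^2=2r\big(1-(1-\theta^2)^2\big)\ge2r\theta^2>4r\delta^2 .$$
A fixed matrix therefore has accuracy $\delta$ with probability at most $\Pr[J\ne\emptyset]^{1/2}\le1/3$. Success with probability $2/3$ forces $2q\sqrt{2n}\,d^{-\ell/4}\ge1/3$, which proves the theorem. ∎

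**Remark 3.3.** [DKKPP24] also proposes estimating a covariance in the $(F,k,k)$ norm. This is the largest Euclidean norm of entries selected from $k$ rows, with $k$ entries per row. To reach error $C_0\epsilon$ in this norm, about $k^4/\epsilon^2$ samples are needed in the SQ model, even when $I\preceq\Sigma\preceq2I$.

Indeed, take $\theta=1$, $\rho=\epsilon/2$, $r=\lceil17C_0^2\rceil$ and sparsity $\lfloor k/r\rfloor$. Covariances with $J=\emptyset$ are more than $2C_0\epsilon$ apart in this norm. The proof above then gives the same query bound for $k\ge C\ell$, $d\ge Ck^4$ and $n\le k^4/(C\ell^4\epsilon^2)$, where $C$ depends on $C_0$.

## 4 A Matching Algorithm

Section 4.1 describes the algorithm, Section 4.2 analyzes its two subroutines, and Section 4.3 proves Theorem 1.5. The estimation procedure used by both subroutines is established in Section 4.4.

### 4.1 Algorithm Description and Pseudocode

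A *dictionary* $\mathcal U$ is a set of at most $2d$ vectors of norm at most one. Define
$$\|A\|_{\mathcal U}=\min\Big\{\sum|c_{ab}|:A=\sum_{a,b\in\mathcal U}c_{ab}\,ab^\top\Big\},\qquad\mathcal A_s=\{A:\|A\|_F\le1,\ \|A\|_{\mathcal U}\le\sqrt s\}.$$

**Proposition 4.1 (Reweighted Covariance).** For every $\zeta\in(0,1)$ there is a constant $C_\zeta\ge1$ such that the following holds. Let $I\preceq\Sigma,\Sigma_0\preceq2I$ and $\Delta=\Sigma-\Sigma_0$. Suppose $\|\Delta\|_F\le\tau$ and $\min(1,\tau)\ge C_\zeta\epsilon$.

Given $\Sigma_0,\tau,\mathcal U,s$ and an $\epsilon$-corrupted sample of size $n$ from $\mathcal N(0,\Sigma)$, one can compute in time $\mathrm{poly}(nd)$ a symmetric matrix $\Lambda$ with $\|\Lambda\|_F\le C_\zeta\tau$. Either of the following guarantees can be obtained with probability $1-p_0$.

(a) With $n=\tilde O\big(p_0^{-2}(\epsilon^{-2}+s/\tau^2)\big)$, every positive semidefinite $A\in\mathcal A_s$ satisfies
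$$\langle\Lambda-\Delta,A\rangle\ge-(1+\zeta)\epsilon\langle\Sigma_0,A\rangle-\zeta\tau .$$

(b) With $n=\tilde O\big(p_0^{-2}(\epsilon^{-2}+s/\tau^2+\epsilon^2s^2/\tau^4)\big)$, every $A\in\mathcal A_s$ satisfies
$$|\langle\Lambda-\Delta,A\rangle|\le\zeta\tau .$$

The algorithm maintains a projector $P$ and a bound $h\ge\|P-\Pi\|_F$. Each subroutine call uses fresh samples. The constant $b=b(\gamma)$ comes from Lemma 4.3.

> **Algorithm 1: Robust Sparse PCA of Rank $r$**
>
> 1. Set $P\gets0$ and $h\gets\sqrt r$.
> 2. While $h>\delta\sqrt r$:
>    - $P_1\gets\mathrm{Refine}(P,P)$. *(Discard directions outside the range of $\Pi$.)*
>    - $U\gets\mathrm{Explore}(P_1)$. *(Find directions correlated with the missing part.)*
>    - $P\gets\mathrm{Refine}(P_1,P_1+U)$.
>    - $h\gets h\sqrt{1-b/2}$.
> 3. Return $P$.

We may assume that $\epsilon\ge\rho\delta/(C\sqrt k)$. Raising $\epsilon$ to this value preserves the model, the hypotheses of Theorem 1.5, and the order of $n_{\rm strong}$. Thus $\epsilon^{-2}=O(N_2)$.

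### 4.2 The Two SubroutinesIn this section and the next, implicit constants may depend on $\gamma$. We assume that all calls to Proposition 4.1 succeed, and suppress $p_0$.

For a projector $W$, let
$$m(W)=r-\langle\Pi,W\rangle=\|(I-W)\Pi\|_F^2\le\|W-\Pi\|_F^2$$
be the mass of $\Pi$ that $W$ misses.

Both subroutines receive a projector $P$ with $\|P-\Pi\|_F\le2h$, where $\delta\sqrt r<h\le\sqrt r$. In particular, $\operatorname{rank}P=\|P\|_F^2\le9r$. They invoke Proposition 4.1 with $\Sigma_0=I+\rho P$ and $\tau=2\rho h$. Its hypothesis on $\epsilon$ holds when the constant in Theorem 1.5 is large enough.

Let $T$ be obtained from $P$ by keeping the $k$ entries of largest magnitude in each column, and let $E=\Pi-T$. Since $\Pi$ has $k$-sparse columns,
$$\|T-P\|_F\le2h,\qquad\|E\|_F\le4h,\qquad\|Ee_j\|_1\le\sqrt{2k}\,\|Ee_j\|_2\ \text{ for all }j.\tag{6}$$
Finally, $\eta$ denotes a constant with $\eta^2\le\gamma/16$, to be fixed later.

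**Lemma 4.2 (Refine).** Let $W$ be a projector of rank $O(r)$ with $m(W)\le2h^2$. From $\tilde O(N_2+\epsilon^2N_2^2)$ samples, one can compute a projector $P'=\mathrm{Refine}(P,W)$ such that
$$\|(I-\Pi)P'\|_F\le\eta h,\qquad\|P'-\Pi\|_F^2\le m(W)+20\eta^2h^2 .$$

*Proof.* Let $\mathcal U$ consist of the $e_i$ and the normalized nonzero columns of $W$. We have $EW=\sum_j(Ee_j)(We_j)^\top$. By (6) and Cauchy–Schwarz,
$$\|\Pi W-TW\|_{\mathcal U}\le\sum_j\|Ee_j\|_1\|We_j\|_2\le4h\sqrt{2k\operatorname{rank}W}=:R .$$

Apply Proposition 4.1(b) with $\zeta=\eta^2/4$ and $\sqrt s=2R/(\eta^2h)$. Here $s=O(kr)$, so $s/\tau^2=O(N_2)$. By convex programming, find $X$ such that $X=XW$, $\|X-TW\|_{\mathcal U}\le R$, and
$$|\langle X-P-\Lambda/\rho,\,A\rangle|\le\eta^2h/2\quad\text{for all }A\in\mathcal A_s\text{ with }A=AW.$$
The matrix $\Pi W$ is feasible, since $\langle\Pi W,A\rangle=\langle\Pi,A\rangle$ for such $A$.

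Put $Z=X-\Pi W$. If $\|Z\|_F>\eta^2h$, then $A=Z/\|Z\|_F$ is one of the tests. Subtracting the constraints for $X$ and $\Pi W$ then gives $\|Z\|_F\le\eta^2h$, a contradiction. So $\|Z\|_F\le\eta^2h$.

Let $P'$ project onto the left singular vectors of $X$ with singular value at least $\eta$. Then $P'=XY$ for some $Y$ of operator norm at most $1/\eta$. Hence
$$\|(I-\Pi)P'\|_F=\|(I-\Pi)ZY\|_F\le\eta h .$$

Let $r_1$ be the number of singular values of $\Pi W$ that are at least $2\eta$. Then
$$m(W)=\sum_{i\le r}\big(1-\sigma_i(\Pi W)^2\big)\ge(r-r_1)(1-4\eta^2).$$
Mirsky's inequality gives $\operatorname{rank}P'\ge r_1-\eta^2h^2$. Consequently,
$$\|P'-\Pi\|_F^2=r-\operatorname{rank}P'+2\|(I-\Pi)P'\|_F^2\le(1+8\eta^2)m(W)+3\eta^2h^2 .$$
The claim follows from $m(W)\le2h^2$. ∎

The next lemma is the only place where the two regimes differ.

**Lemma 4.3 (Explore).** There is a constant $b\in(0,\gamma]$, independent of $\eta$, such that the following holds. Suppose $\|(I-\Pi)P\|_F\le\eta h$. One can compute a projector $U=\mathrm{Explore}(P)$ of rank $O(r)$, with $UP=0$, such that
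$$m(P)\ge h^2/2\quad\Longrightarrow\quad\langle\Pi,U\rangle\ge bh^2 .$$
This takes $\tilde O(N_1+N_2)$ samples if $\rho\ge(1+\gamma)\epsilon$, and $\tilde O(N_1+N_2+\epsilon^2N_1^2)$ samples otherwise.

*Proof.* Write $Q=I-P$, $A=Q\Pi Q$ and $m=m(P)=\operatorname{tr}A\le4h^2$. Since $0\preceq A\preceq I$, we have $\|A\|_F\le2h$.

Let $\mathcal U$ consist of the $Qe_i$ and the normalized nonzero columns of $QT=Q(T-P)$. We have
$$A=\sum_j(Q\Pi e_j)(Q\Pi e_j)^\top,\qquad Q\Pi e_j=QTe_j+\sum_iE_{ij}Qe_i .$$
So (6) gives
$$\|A\|_{\mathcal U}\le\sum_j\big(\|QTe_j\|_2+\|Ee_j\|_1\big)^2\le72kh^2 .$$
Thus $A/(2h)\in\mathcal A_s$ for $\sqrt s=36kh$, and $s/\tau^2=O(N_1)$.

Apply Proposition 4.1 with $\zeta=\gamma/64$, using part (a) if $\rho\ge(1+\gamma)\epsilon$ and part (b) otherwise. Set $\Gamma=Q\Lambda Q/\rho$, so that $\|\Gamma\|_F\le2C_\zeta h$. Let $U$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $\gamma/64$. Then $UP=0$ and $\operatorname{rank}U=O(h^2)=O(r)$.

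Assume that $m\ge h^2/2$. We have $\langle\Sigma_0,A\rangle=m$. Since $Q\Pi P=-Q(I-\Pi)P$, we also have
$$\langle\Delta,A\rangle/\rho=\|Q\Pi Q\|_F^2=m-\|Q\Pi P\|_F^2\ge m-\eta^2h^2 .$$
In the first regime $1-(1+\zeta)\epsilon/\rho\ge\gamma/2$, so part (a) yields
$$\langle\Gamma,\Pi\rangle=\frac{\langle\Lambda,A\rangle}\rho\ge\Big(1-\frac{(1+\zeta)\epsilon}\rho\Big)m-\eta^2h^2-4\zeta h^2\ge\frac{\gamma h^2}8 .$$
In the second regime, part (b) gives the same conclusion, because the term containing $\epsilon$ is absent.

On the other hand, $\Gamma\preceq U\Gamma U+(\gamma/64)Q$. Therefore
$$\langle\Gamma,\Pi\rangle\le\|\Gamma\|_F\|U\Pi U\|_F+\frac{\gamma m}{64}\le2C_\zeta h\sqrt{\langle\Pi,U\rangle}+\frac{\gamma h^2}{16}.$$
The lemma follows with $b=(\gamma/(32C_\zeta))^2$. ∎

### 4.3 Proof of Theorem 1.5

Set $\eta^2=b/80$. The invariant $\|P-\Pi\|_F\le h$ holds initially. Suppose it holds at the start of an iteration. Lemma 4.2 gives
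$$m(P_1)\le\|P_1-\Pi\|_F^2\le(1+20\eta^2)h^2,\qquad\|(I-\Pi)P_1\|_F\le\eta h .$$

Now $m(P_1+U)=m(P_1)-\langle\Pi,U\rangle$. Either $m(P_1)<h^2/2$, or Lemma 4.3 gives $\langle\Pi,U\rangle\ge bh^2$. In both cases,
$$m(P_1+U)\le(1+20\eta^2-b)h^2 .$$
The second call to Refine therefore has squared error at most $(1+40\eta^2-b)h^2=(1-b/2)h^2$. This restores the invariant.

The loop ends after $O(\log(2/\delta))$ iterations, with accuracy $\delta$. Taking $p_0$ to be a small multiple of $1/\log(2/\delta)$ makes all calls succeed with probability $0.9$. Adding the sample sizes of the two lemmas completes the proof. ∎

### 4.4 Proof of Proposition 4.1

In this proof, $O(\cdot)$ hides only absolute constants. Let $\nu$ be a sufficiently small absolute multiple of $\zeta$, and put $t=\tau/(1+\tau)$. For large $C_\zeta$ we have $\epsilon\le\nu^3t$.

Define
$$q_A(x)=\frac{\langle A,xx^\top-\Sigma_0\rangle}{1+\tau}.$$
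Under both $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma_0)$, hypercontractivity gives $\|q_A\|_{L^p}=O(p\|A\|_F)$.

**Test functions.** We use a compact convex class $\mathcal G$ that contains $0$.

For (a), let $\kappa=\nu$, $s'=s/\nu^4$ and $\mathcal G=\{\kappa q_A:A\in\mathcal A_{s'}\}$.

For (b), let $\kappa=\epsilon/(\nu^2t)\le\nu$ and $s'=s$. Enumerate the matrices $ab^\top$, for $a,b\in\mathcal U$, as $D_1,D_2,\dots$. Let $\mathcal G$ consist of the functions $\kappa\sum_{i,j}M_{ij}q_{D_i}q_{D_j}$ with
$$M\succeq0,\qquad\sum_{i,j}|M_{ij}|\le s,\qquad\sum_{i,j}M_{ij}\langle D_i,D_j\rangle\le1 .$$
This class contains $\kappa q_A^2$ for every $A\in\mathcal A_s$. Factoring $M$ shows that each member has the form $\kappa\sum_lq_{A_l}^2$ with $\sum_l\|A_l\|_F^2\le1$.

In both cases, every $g\in\mathcal G$ has $\|g\|_{L^p}=O(\nu p^2)$ under both Gaussians. Linear optimization over $\mathcal G$ is a semidefinite program of polynomial size. Let $\mathcal F=\mathcal G\cup\{q_A:A\in\mathcal A_{s'}\}$.

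**The weight.** Draw $n$ synthetic points from $\mathcal N(0,\Sigma_0)$. Replace every real or synthetic point of norm greater than $dn$ by zero. By Markov's inequality, this changes only outliers, except with probability $O(1/n)$. Write $\mathcal L(f)$ for the average of $f$ on the data minus its average on the synthetic points.

We find $g_0\in\mathcal G$ such that the weight $w=1/(1+g_0^2)$ satisfies
$$\mathcal L(wg)\le\mathcal L(wg_0)+t\quad\text{for all }g\in\mathcal G.\tag{7}$$
This is approximate stationarity for $\Psi(g)=\mathcal L(\arctan g)$. To reach it, note that on the sample points all members of $\mathcal G$ are bounded by some $K=\mathrm{poly}(nd)\ge1$. Along any segment in $\mathcal G$, the second derivative of $\Psi$ is then at most $8K^2$ in absolute value. If $g$ violates (7), moving $g_0$ a fraction $t/(8K^2)$ of the way toward $g$ increases $\Psi$ by at least $t^2/(16K^2)$. Since $|\Psi|\le\pi$, polynomially many steps suffice.

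**Sampling error.** Call the functions $\langle ab^\top,xx^\top-\Sigma_0\rangle$, for $a,b\in\mathcal U$, and their pairwise products *features*. Each $f\in\mathcal F$ is a combination of features whose coefficients have $\ell_1$ norm at most
$$R_1=\frac{t\sqrt s}{\nu^2\tau}\ \text{ in case (a)},\qquad R_1=t\Big(\frac{\sqrt s}\tau+\frac{\epsilon s}{\nu^2\tau^2}\Big)\ \text{ in case (b)}.$$

Apply Lemma A.1 and Markov's inequality to the inliers and to the synthetic points. Apply Chebyshev's inequality to the number of outliers. At the stated sample sizes, the following hold with probability $1-p_0$:

- There are at most $(1+\zeta)\epsilon n$ outliers.
- On both Gaussian samples, and for all $f,g\in\mathcal F$, the average of $f/(1+g^2)$ is within $\nu t$ of its expectation.

Put $\mathcal B(f)=\frac1n\sum_{x\text{ outlier}}w(x)f(x)$. Since $\epsilon\,\mathbb E_\Sigma|f|=O(\nu t)$, every $f\in\mathcal F$ satisfies
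$$\mathcal L(wf)=(\mathbb E_\Sigma-\mathbb E_{\Sigma_0})[wf]+\mathcal B(f)\pm O(\nu t).\tag{8}$$

Take $f=g_0$. As $|wg_0|\le1/2$, Fact 2.1 gives $\mathcal L(wg_0)=O(t)$. By (7),
$$\mathcal L(wg)\le O(t)\quad\text{for all }g\in\mathcal G.\tag{9}$$

**Bias of the weight.** We have $1-w\le|g_0|$. So under both Gaussians,
$$\|(1-w)q_A\|_{L^2}\le\|g_0\|_{L^4}\|q_A\|_{L^4}=O(\nu)\qquad(\|A\|_F\le1).$$
Applying Fact 2.1 to $(1-w)q_A$ gives
$$(\mathbb E_\Sigma-\mathbb E_{\Sigma_0})[wq_A]=\frac{\langle\Delta,A\rangle}{1+\tau}\pm O(\nu t).$$
Let $\Lambda_0=\mathcal L\big(w\cdot(xx^\top-\Sigma_0)\big)$. By (8), every $A\in\mathcal A_s$ satisfies
$$\langle\Lambda_0-\Delta,A\rangle=(1+\tau)\mathcal B(q_A)\pm O(\nu\tau).\tag{10}$$

We return a minimizer $\Lambda$ of $\max_{A\in\mathcal A_s}\langle\Lambda_0-\Lambda,A\rangle$ over $\|\Lambda\|_F\le C_\zeta\tau$. The set $\mathcal A_s$ is closed under negation and transposition, so $\Lambda$ may be taken symmetric. It remains to bound $\mathcal B(q_A)$ and to show that this minimum is $O(\nu\tau)$.

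**Part (a).** For $A\succeq0$ we have $x^\top Ax\ge0$. Hence
$$(1+\tau)\mathcal B(q_A)\ge-(1+\zeta)\epsilon\langle\Sigma_0,A\rangle .$$
By (9), there is $K_1=O(\tau/\nu)$ such that $\langle\Lambda_0,A\rangle\le K_1$ on $\mathcal A_{s'}$. If $A\in\mathcal A_s$, then $A/\max(\|A\|_F,\nu^2)\in\mathcal A_{s'}$. Therefore
$$\min_{\|\Lambda\|_F\le K_1}\langle\Lambda_0-\Lambda,A\rangle=\langle\Lambda_0,A\rangle-K_1\|A\|_F\le K_1\nu^2=O(\nu\tau).$$
By the minimax theorem, a single $\Lambda$ with $\|\Lambda\|_F\le K_1\le C_\zeta\tau$ achieves this bound for all $A\in\mathcal A_s$. With (10), this proves (a).

**Part (b).** By (8), (9) and Fact 2.1, $\mathcal B(g)=O(t)$ for all $g\in\mathcal G$. Take $g=\kappa q_A^2$. Cauchy–Schwarz gives
$$\mathcal B(q_A)^2\le2\epsilon\,\mathcal B(q_A^2)=O(\epsilon t/\kappa)=O(\nu^2t^2).$$
So (10) gives $|\langle\Lambda_0-\Delta,A\rangle|=O(\nu\tau)$ on $\mathcal A_s$. The matrix $\Delta$ is feasible in the minimization, so the minimum is $O(\nu\tau)$. This proves (b). ∎

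## 5 Discussion

Contamination always adds $\epsilon^2N_2^2$ to the cost of refining a sparse subspace. It adds $\epsilon^2N_1^2$ to the cost of finding the subspace only when the outliers can cancel the variance of a spike. The second effect cannot be seen at rank one, where accurate estimation is already impossible at that strength.

Our lower bound concerns SQ algorithms in dimension $d\gtrsim(kr)^4$. It remains to find the tradeoff in smaller dimensions, and to obtain the $k^4$ barrier by reduction from a standard hardness assumption. The matching algorithm assumes small $\epsilon$ and spikes of a common known strength $\rho\le1$. We leave unequal and unknown strengths open.

## Appendix A: Uniform Convergence

**Lemma A.1.** Let $x_1,\dots,x_n$ be i.i.d., with $n\ge3$. Suppose that each of $O(d^4)$ features has $L^p$ norm $O(p^2)$ for all $p\ge1$. Let $\mathcal F\ni0$ be a class of linear combinations of these features. Suppose its members obey the same moment bound and have coefficients of $\ell_1$ norm at most $R_1$. Then
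$$\mathbb E\sup_{f,g\in\mathcal F}\Big|\frac1n\sum_i\frac{f(x_i)}{1+g(x_i)^2}-\mathbb E\frac f{1+g^2}\Big|=O\Big(\frac{(R_1+1)\log^5(dn)}{\sqrt n}\Big).$$

*Proof.* Let $\varsigma_i$ be independent random signs, and let $F$ be a feature. For $p\ge2$, the Khintchine and Minkowski inequalities give
$$\Big\|\frac1n\sum_i\varsigma_iF(x_i)\Big\|_{L^p}\le\sqrt{p/n}\,\|F\|_{L^p}.$$
Taking $p=\Theta(\log d)$ bounds the expected maximum over the features. So $\mathcal F$ has Rademacher complexity $\mathfrak R=O(R_1\log^{5/2}(dn)/\sqrt n)$.

Let $\psi:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz with $\psi(0,0)=0$. The vector contraction inequality [Mau16] states that $\{\psi(f,g):f,g\in\mathcal F\}$ has Rademacher complexity $O(L\mathfrak R)$. By symmetrization, its expected uniform deviation is also $O(L\mathfrak R)$.

Clip $f$ to $[-K,K]$, where $K$ is a large multiple of $\log^2n$. The clipped ratio is $O(K)$-Lipschitz in $(f,g)$, so it contributes $O(K\mathfrak R)$. The clipping error is at most $(|f|-K)_+$. The moment bound with $p=\log n$ shows that this function has expectation at most $K/n$. It is also $1$-Lipschitz in $f$, so the expected supremum of its empirical average is at most $K/n+O(\mathfrak R)$. Adding these bounds proves the lemma. ∎

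## Appendix B: Proof of Proposition 1.6

Both parts use standard arguments; compare [CGR18].

**Impossibility.** Take the spikes $e_j$ for one projector, and $\sqrt{1-4\delta^2}\,e_j+2\delta e_{r+j}$ for another. Their distance is $\sqrt{8r}\,\delta>2\delta\sqrt r$. By Fact 2.1, the two Gaussian densities $g,g'$ are within total variation distance $\epsilon$. Hence the normalization of $\max(g,g')$ dominates both $(1-\epsilon)g$ and $(1-\epsilon)g'$. It is a corruption of each, so no estimator succeeds on both with probability above $1/2$.

**A net.** Write $\Pi=VV^\top$ with $V^\top V=I_r$. Choose a set $J$ of $r$ rows maximizing $|\det V_J|$. By Cramer's rule, the entries of $VV_J^{-1}$ lie in $[-1,1]$, so $\sigma_{\min}(V_J)\ge1/d$.

The columns of $\Pi$ indexed by $J$ form the matrix $VV_J^\top$. It spans the range of $\Pi$, has least singular value at least $1/d$, and has at most $kr$ nonzero entries. If two such matrices are at Frobenius distance $u$, their projectors are within $\sqrt2\,du$. Discretizing the entries gives a $1/(100n)$-net $\mathcal C\subseteq\mathcal P_{k,r}$ with $\log|\mathcal C|=O(kr\log(dn))$. By Fact 2.1, we may assume $\Pi\in\mathcal C$, at a cost of $0.01$ in probability and $1/(100n)\le\delta/2$ in error.

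**A tournament.** Put $\tau=\rho\delta\sqrt r$. Consider two candidates at distance at least $\delta\sqrt r/2$, with densities $g,g'$ and total variation distance $v$. In the notation of Fact 2.1, [DMR18] proves
$$v\ge\tfrac1{100}\min\Big(1,\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big).$$
Here $\sum_i\lambda_i^2=\Omega(\tau^2)$, so $v=\Omega(\min(1,\tau))$. The identity in (1) also gives $1-v\le\int\sqrt{gg'}\le e^{-\Omega(\tau^2)}$.

Decide between the two candidates by comparing the empirical frequency of $F=\{g>g'\}$ with the midpoint of its two probabilities. With probability $0.95$, the outlier fraction is at most $20\epsilon\le v/4$. Condition on this event, and suppose $g$ is the truth. Then $g$ loses only if the inlier frequency of $F$ falls at least $v/4$ below its mean.

For bounded $\tau$, this has probability $e^{-\Omega(n\tau^2)}$ by Hoeffding's inequality. For large $\tau$, at least an eighth of the inliers must fall outside $F$, and each does so with probability at most $1-v$. A union bound over subsets again gives $e^{-\Omega(n\tau^2)}$.

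Thus $n=\tilde O(kr/\tau^2)=\tilde O(N_2)$ samples make $\Pi$ win all its comparisons with conditional probability $0.99$. Any candidate that wins all its comparisons is then within $\delta\sqrt r/2$ of $\Pi$, and we output one. ∎
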